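# Market Research without Market Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A broker intermediates between $M$ buyers and $N$ sellers whose values and costs are independent draws from two unknown distributions on $[0,1]$. Baliga and Vohra showed that, for smooth positive densities, splitting the market in two makes the loss per trader vanish relative to the optimal profit OPT under known distributions. We determine how small the total loss can be. Let $n=M+N$. One deterministic dominant-strategy mechanism, which keeps the market whole and has no tuning parameter, loses $O(1+\sqrt{\mathrm{OPT}})$ for all distributions and $o(\sqrt n)$ for each fixed pair. It loses $O(n^{1/3})$ under a nondegeneracy condition that allows ironing, and $O(1)$ for each pair with finite supports. Among incentive compatible, individually rational mechanisms that elicit only values and costs, the first bound is optimal. So are the second and third when the two sides grow in fixed proportions.

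## 1 Introduction

Consider a platform that resells tickets for a concert. It buys from people who can no longer attend, sells to people who want to, and keeps the difference. The best spread depends on demand and supply, but a one-time event has no history from which to estimate them. The only data are the bids and asks of the people who are about to trade. How much profit does this ignorance cost?

Baliga and Vohra [2] showed that the cost per trader vanishes in a large market. They divide the traders into two separate markets and use histograms from each to estimate ironed virtual values in the other. Their Theorem 4 assumes positive densities with bounded second derivatives on a compact interval, and fixed proportions of buyers and sellers. It shows that the total loss with $n$ traders is $o(n)$, and gives no rate.

We keep independent private values and the compact interval, drop the other assumptions, and find the optimal rate. Call the gap between OPT and a mechanism's expected profit its *regret*. Theorem 2 shows that a single mechanism has regret

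- $O(1+\sqrt{\mathrm{OPT}})$ for all distributions and all market sizes, and hence $O(\sqrt{\min(M,N)})$;
- $o(\sqrt n)$ for each fixed pair of distributions;
- $O(n^{1/3})$ for nondegenerate pairs, which include those with bounded positive densities and monotone hazard rates, and smooth pairs that require ironing but meet a second-order condition;
- $O(1)$ for each pair with finite supports.

Theorem 3 gives matching lower bounds for the first three statements. The second and third of these hold in proportionally growing markets, and already for smooth regular distributions. Keeping the market whole matters: for one pair with finite supports, every mechanism that confines trade to two fixed halves has regret of order at least $\sqrt n$.

Other work on the broker's problem takes different routes. Deshmukh et al. [4] obtain a constant fraction of a worst-case benchmark. Loertscher and Marx [15] construct a clock auction that is asymptotically optimal in regular environments. Di Gregorio et al. [7] obtain nearly tight square-root regret for a sequence of separate bilateral trades. We know of no earlier optimal rate for a broker who must clear one large market.

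More is known about one-sided markets. Segal [20] and Balcan et al. [1] give convergence rates for a seller who learns from the bids, and Devanur and Hartline [5] extend random sampling to limited supply. When independent samples are available, Roughgarden and Schrijvers [19] show how to learn the ironing, and Guo, Huang and Zhang [10] determine the sample complexity up to logarithmic factors. For pricing to a single buyer, Huang, Mansour and Roughgarden [12] identify the square-root and cube-root exponents. Hanneke et al. [11] prove the counterpart of our second statement, and its optimality, in that setting. We attain these rates with no logarithmic factor and no outside samples, while clearing the market exactly and preserving the incentives of the traders who supply the data.

Our main idea is to leave each trader's report in the sample. The mechanism of [2] keeps a trader's report out of the estimates used in his market. Remark 2 of that paper explains the danger: he might move his rivals' virtual values. We compute ironed virtual values from the empirical distribution of *all* the reports. A buyer does then move his rivals' virtual values, but only in a harmless direction. As he raises his bid, the set of buyers ranked ahead of him shrinks. Threshold prices therefore make truth-telling dominant.

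The allocation rule is a two-sided version of the optimal envy-free allocation, which Devanur, Hartline and Yan [6] use as a benchmark. With unlimited supply it is the allocation of the monopolistic price auction, whose approximate incentive compatibility is studied in [14, 22, 3]. A buyer's lowest winning bid appears in that literature as a measure of manipulability. Our contribution is to show that the rule remains monotone with ironing and two-sided market clearing, and that its threshold prices lose as little as possible, in the senses above. The analysis uses the localization method of cube-root asymptotics [13].

## 2 Monopoly Pricing

We begin with one side of the market. There are $M$ buyers with unit demand and a monopolist with constant marginal cost $\lambda$. In Section 3, $\lambda$ will be a shadow price determined by the reports, so we need statements that hold for all $\lambda$ at once. Throughout, $C$ denotes an absolute constant that may change from line to line.

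Order the reports as $v_{(1)}\ge\dots\ge v_{(M)}$. The empirical monopoly profit is
$$\Pi(\lambda)=\max_{0\le k\le M}k\,(v_{(k)}-\lambda),\tag{1}$$
where $k=0$ earns zero. The **score** of the buyer with rank $k$ is the slope on $[k-1,k]$ of the least concave majorant of the points $(j,jv_{(j)})$, $0\le j\le M$. The smallest maximizer in (1) is the number of scores above $\lambda$. The largest is the number of scores at least $\lambda$.

Fix all reports except that of buyer $i$. Let $\Pi_0(\lambda)$ be the profit (1) computed without him, and let $A(\lambda)$ be its smallest maximizer. Let $B(p)$ be one plus the number of other reports at least $p$. Define
$$p(\lambda)=\min\{p\ge\lambda:\ (p-\lambda)B(p)\ge\Pi_0(\lambda)\}.$$
This is the price of the cost-sharing, or profit-extraction, procedure of [16, 8], with target $\Pi_0(\lambda)$. Write $s(t)$ for buyer $i$'s score when he reports $t\in\mathbb R$.

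**Lemma 1**

(a) *We have $(p(\lambda)-\lambda)B(p(\lambda))=\Pi_0(\lambda)$. If $\lambda$ and the other reports are at most $1$, then $p(\lambda)\le1$.*

(b) *We have $s(t)\ge\lambda$ if and only if $t\ge p(\lambda)$. Equal reports get equal scores, $s$ is nondecreasing and onto $\mathbb R$, and $p$ is nondecreasing.*

(c) *If $s(t)=\lambda$, the other buyers with score above $\lambda$ are the $A(\lambda)$ highest. Those with score at least $\lambda$ are the ones who report at least $p(\lambda)$.*

**Proof:** Since $B$ is nonincreasing, left-continuous and at least one, the minimum exists and its constraint binds. If $\Pi_0(\lambda)>0$, a price attaining $\Pi_0(\lambda)$ is feasible. Otherwise $p(\lambda)=\lambda$. This proves (a).

Let $j$ be buyer $i$'s rank. His score is at least $\lambda$ exactly when some maximizer $k$ in (1) has $k\ge j$. For such a $k$, the price $v_{(k)}$ lies in $[\lambda,t]$ and
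$$(v_{(k)}-\lambda)B(v_{(k)})\ge\Pi(\lambda)\ge\Pi_0(\lambda).$$
Hence $p(\lambda)\le v_{(k)}\le t$. Conversely, suppose $t\ge p(\lambda)$. The quantity $B(p(\lambda))$ is at least $j$ and earns at least $\Pi_0(\lambda)$. Quantities below $j$ do not involve buyer $i$ and earn at most $\Pi_0(\lambda)$. So some maximizer is at least $j$.

This criterion does not depend on how equal reports are ranked, and it shows that $s$ and $p$ are nondecreasing. The function $s$ is continuous, because the slopes are continuous in the ordered reports. It satisfies $s(t)\le t$ and $s(p(\lambda))\ge\lambda$, so it is onto. This proves (b).

If $s(t)=\lambda$, the smallest maximizer in (1) is below $j$. The objectives with and without buyer $i$ agree below $j$, so $\Pi(\lambda)=\Pi_0(\lambda)$ and the smallest maximizer is $A(\lambda)$. By the argument above, $B(p(\lambda))$ is a maximizer, and every maximizer $k\ge j$ has $v_{(k)}\ge p(\lambda)$. Thus $B(p(\lambda))$ is the largest maximizer. ∎

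Now suppose the reports are independent draws from an arbitrary distribution $F$ on $[0,1]$. Put
$$V(u)=\max\{p\in[0,1]:\Pr(v\ge p)\ge u\},\qquad r(u)=uV(u).$$
We write $v_i=V(u_i)$, with independent uniform quantiles $u_i$. The revenue curve $r$ is upper semicontinuous. Let $\bar r$ be its least nondecreasing concave majorant and let $\psi$ be the left derivative of $\bar r$. Then $\psi_i=\psi(u_i)\in[0,1]$ is the positive part of Myerson's [17] ironed virtual value. Define
$$P(u)=\bar r(u)/u,\qquad \alpha(s)=\Pr(\psi_i>s),\qquad \pi(\lambda)=\mathbb E(\psi_i-\lambda)^+,$$
with $P(0)=1$. The function $P$ is nonincreasing and $V\le P\le1$.

The contact set $\mathcal E=\{u:r(u)=\bar r(u)\}$ is closed and contains $0$. We call the components of its complement *ironed intervals*, and write $\partial$ for the set of their endpoints. We use three standard facts about concave envelopes:

- $\bar r$ is affine on each ironed interval;
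- $\alpha(s)\in\mathcal E$ for $s\ge0$;
- $\psi\ge s$ on $(0,\alpha(s)]$ and $\psi\le s$ on $(\alpha(s),1]$.

The sample enters through
$$D(u)=\#\{i:u_i\le u\},\qquad Z(u)=\sum_{u_i\le u}\big(P(u)-\psi_i\big),\qquad \Pi^*(\lambda)=\sum_i(\psi_i-\lambda)^+ .$$
For $\lambda,e\in[0,1]$ and $0<\delta\le1/2$, we measure sampling error by
$$X=\sup_u\,(Mu-2D(u)),\qquad \zeta(\lambda)=\sup\{|Z(u)|:P(u)\ge\lambda\},$$
$$Y(e)=\sup_u\Big(|Z(u)-Z(e)|+|D(u)-D(e)-M(u-e)|-\delta M|u-e|\Big).$$
We write $\|\cdot\|_q$ for the $L^q$ norm.

**Lemma 2**

(a) *If a nonrandom set $J\subset[0,1]$ is covered by $k$ intervals of length $1/(M\delta^2)$, then $\|\sup_{e\in J}Y(e)\|_4\le Ck^{1/4}/\delta$. Also $\|X\|_4\le C$.*

(b) *For each $\beta\ge1$ there is a random variable $\Xi\ge0$, with $\mathbb E\,\Xi\le C\beta$, such that $\zeta(\lambda)\le\Xi+\Pi^*(\lambda)/\beta$ for all $\lambda\in[0,1]$.*

**Proof:** Fix $I=[e,e']$. Given $u_i\le u$, the mean of $\psi_i$ is $P(u)$. So for $u\le e'$, the difference $Z(u)-Z(e')$ is the conditional expectation of $-Z(e')$ given $(\max\{u_i,u\})_{i\le M}$. It is therefore a martingale as $u$ decreases.

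Its value at $e$ is $\sum_ig(u_i)$, where $g$ equals $P(e)-P(e')$ on $[0,e]$, equals $\psi-P(e')$ on $(e,e']$, and vanishes elsewhere. The function $g$ has mean zero, satisfies $|g|\le1$, and is negative only on $I$. Hence $\mathbb Eg^2\le\mathbb E|g|\le2|I|$. When $e=0$ we also have $\mathbb E|g|=2\,\mathbb Eg^+\le2\pi(P(e'))$.

By Rosenthal's inequality, a sum of independent centered variables bounded by one, with total variance $w$, has $L^{12}$ norm at most $C\sqrt{1+w}$. Write $\operatorname{osc}_I$ for the supremum minus the infimum on $I$. Doob's maximal inequality gives
$$\|\operatorname{osc}_IZ\|_{12}\le C\sqrt{1+M|I|},\qquad\|\zeta(\lambda)\|_{12}\le C\sqrt{1+M\pi(\lambda)}.\tag{2}$$
For the second bound, take $e=0$ and $e'=\max\{u:P(u)\ge\lambda\}$.

The first bound also holds for the process $D(u)-Mu$. To see this, condition on the number $m$ of quantiles in $I$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, their counting function deviates from its conditional mean by more than $x\sqrt m$ with probability at most $2\exp(-2x^2)$. Then apply Rosenthal's inequality to $m-M|I|$.

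We use the following consequence of $(x-y)^+\le x^3/y^2$. If $O_j\ge0$ and $\|O_j\|_{12}\le C2^{j/2}\beta$ for all $j\ge0$, then
$$\Xi'=O_0+\sum_{j\ge1}(O_j-2^{j-2}\beta)^+\quad\text{satisfies}\quad\|\Xi'\|_4\le C\beta.\tag{3}$$

For (a), first let $J$ be one interval of length at most $1/(M\delta^2)$, and take $\beta=1/\delta$. Let $O_j$ be the sum of the oscillations of $Z$ and $D(u)-Mu$ over the points within $2^j/(M\delta^2)$ of $J$. If $M\delta^2|u-e|>2^{j-1}$, the penalty in $Y(e)$ exceeds $2^{j-1}\beta$. Hence $\sup_JY\le\Xi'$. For $k$ intervals, add fourth moments. Finally, $X\le2Y(0)$ when $\delta=1/2$.

For (b), let $O_j$ be $\zeta$ evaluated at the smallest $\lambda\in[0,1]$ with $M\pi(\lambda)\le2^j\beta^2$. Since $\zeta$ is nonincreasing, (2) and (3) give $\zeta(\lambda)\le\Xi'+M\pi(\lambda)/(2\beta)$ for all $\lambda$. Moreover,
$$M\pi(\lambda)=\int_\lambda^1M\alpha(s)\,ds\le X+2\int_\lambda^1D(\alpha(s))\,ds=X+2\Pi^*(\lambda).$$
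Take $\Xi=\Xi'+X$. ∎

Call $(u,T)$ a **good offer at $\lambda\in[0,1]$** if
$$\lambda\le T\le V(u)\qquad\text{and}\qquad(T-\lambda)D(u)\ge\Pi(\lambda)-2.$$
Almost surely the quantiles are distinct. Each maximizer $k$ in (1) then yields a good offer with $D(u)=k$ and $(T-\lambda)D(u)=\Pi(\lambda)$. Take the $k$th smallest quantile and $T=v_{(k)}$, or take $(0,1)$ if $k=0$.

An offer can lose money by charging too little or by serving the wrong buyers. For a real number $z$, we measure these losses by
$$\sigma(u,T)=Mu\,(P(u)-T),\qquad\ell(u;z)=\Pi^*(z)-\sum_{u_i\le u}(\psi_i-z).$$
Both are nonnegative when $T\le V(u)$. Set
$$e_1=\alpha(\lambda+4\delta),\qquad e_2=\alpha(\lambda-4\delta),\qquad y(\lambda)=1+X+\sup\{Y(e):e\in\{e_1,e_2\}\cup\partial\},$$
$$\rho(\delta)=\sup\{\operatorname{dist}(u,\mathcal E):\ \bar r(u)-r(u)<28\delta\operatorname{dist}(u,\mathcal E)\},$$
where an empty supremum is zero.

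**Lemma 3** *Let $(u,T)$ be a good offer at $\lambda$.*

(a) *We have $\sigma(u,T)+2\ell(u;\lambda)\le4+4\zeta(\lambda)+X$. Also $|\Pi(\lambda)-\Pi^*(\lambda)|\le\zeta(\lambda)$.*

(b) *If $|z-\lambda|\le4\delta$ and $\mu=\Pr(|\psi_i-\lambda|\le4\delta,\ \psi_i\ne z)$, then*
$$\sigma(u,T)\le C\big(y(\lambda)+M\delta\rho(\delta)\big),\qquad\ell(u;z)\le C\big(y(\lambda)+M\delta\mu\big),$$
$$D(e_1)-y(\lambda)/\delta\le D(u)\le D(e_2)+y(\lambda)/\delta.$$

**Proof:** Put $\hat\sigma=D(u)(P(u)-T)$. Then $\sigma\le2\hat\sigma+X$ and
$$(T-\lambda)D(u)=\Pi^*(\lambda)-\ell(u;\lambda)+Z(u)-\hat\sigma.\tag{4}$$
For $e\in\mathcal E$ we have $V(e)=P(e)$, so
$$\Pi(\lambda)\ge(V(e)-\lambda)D(e)=\Pi^*(\lambda)-\ell(e;\lambda)+Z(e).\tag{5}$$
Since the offer is good,
$$\hat\sigma+\ell(u;\lambda)-\ell(e;\lambda)\le2+Z(u)-Z(e)\qquad(e\in\mathcal E).\tag{6}$$

For (a), take $e=\alpha(\lambda)$. Then $\ell(e;\lambda)=0$, and both $P(e)$ and $P(u)$ are at least $\lambda$. The first claim follows from (6). The second follows from (5) and from (4) applied to an exact maximizer.

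For (b), write $w=M|u-e|$ and $\nu=|D(u)-D(e)|$. The definition of $Y$ gives $|\nu-w|\le Y(e)+w/2$. Hence
$$\nu\le\tfrac32w+Y(e),\qquad|Z(u)-Z(e)|\le Y(e)+\delta w\le2Y(e)+2\delta\nu.\tag{7}$$

Suppose first that $u\notin[e_1,e_2]$, and let $e$ be the nearer endpoint. It lies in $\mathcal E$, since $u>e_2$ is possible only if $\lambda-4\delta\ge0$. Let $S$ be the sum of $|\psi_i-\lambda|$ over the quantiles between $u$ and $e$. Then $\ell(u;\lambda)-\ell(e;\lambda)=S\ge4\delta\nu$. By (6) and (7),
$$\hat\sigma+S/2\le2+2Y(e).$$
This gives the bounds on $\sigma$ and $D(u)$, and also $S\le4y(\lambda)$.

Suppose next that $u\in[e_1,e_2]$, so that the bounds on $D(u)$ are immediate. If $u\in\mathcal E$, then (6) with $e=u$ gives $\hat\sigma\le2$. Otherwise let $e\in\partial$ be a nearest point of $\mathcal E$. It lies in $[e_1,e_2]$, because $e_1\in\mathcal E$ and $e_2\in\mathcal E\cup\{1\}$. Since $|\psi-\lambda|\le4\delta$ on $(e_1,e_2]$, (6) and (7) give $\hat\sigma\le2+3Y(e)+7\delta w$. Thus
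$$\sigma\le6y(\lambda)+14\delta w.$$
If $\bar r(u)-r(u)\ge28\delta|u-e|$, then $\sigma\ge28\delta w$, so $\sigma\le12y(\lambda)$. If not, $w\le M\rho(\delta)$. Either way the bound on $\sigma$ holds.

Finally,
$$\ell(u;z)=\sum_{u_i>u}(\psi_i-z)^++\sum_{u_i\le u}(z-\psi_i)^+.$$
Quantiles outside $(e_1,e_2]$ contribute only in the first case above, and then at most $2S$ in total. Each quantile inside contributes at most $8\delta$, and nothing if $\psi_i=z$. The inside points with $\psi\ne z$ form two intervals of total length at most $\mu$, one starting at $e_1$ and one ending at $e_2$. By (7) they contain at most $\frac32M\mu+Y(e_1)+Y(e_2)$ quantiles. ∎

## 3 Markets with a Broker

Now add $N$ sellers, each holding one object. Their costs are independent draws from an arbitrary distribution $H$ on $[0,1]$, and are independent of the values. Any other compact interval reduces to $[0,1]$ by an affine change of units. Traders are risk neutral with quasilinear utility, $M,N\ge1$, and $n=M+N$.

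A mechanism collects values and costs, sets transfers, and must clear the market: as many buyers buy as sellers sell. Let OPT be the supremum of expected profit over mechanisms that are Bayesian incentive compatible and interim individually rational under $(F,H)$. Regret is OPT minus expected profit.

Section 2 applies to sellers after replacing each cost $c$ by $1-c$ and $\lambda$ by $1-\lambda$. Translated back, the sellers' scores are the slopes of the greatest convex minorant of the points $(k,kc_{(k)})$, where $c_{(1)}\le\dots\le c_{(N)}$. Their ironed virtual costs $\gamma_j$ are capped at $1$. The counterparts of $\Pi$ and $\Pi^*$ are
$$\Gamma(\lambda)=\max_{0\le k\le N}k(\lambda-c_{(k)}),\qquad\Gamma^*(\lambda)=\sum_j(\lambda-\gamma_j)^+.$$

The **pooled mechanism** accepts any real numbers as reports and proceeds as follows.

1. Compute the buyers' scores from all the bids and the sellers' scores from all the asks.
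2. Line up the buyers by decreasing score and the sellers by increasing score, breaking ties by index. The $k$th buyer trades with the $k$th seller if his score is at least the seller's.
3. A buyer who trades pays the infimum of the reports with which he would trade. A seller who trades receives the corresponding supremum. Nobody else pays or is paid.

**Theorem 1** *The pooled mechanism clears the market, is ex post individually rational, and makes truthful reporting a dominant strategy.*

**Proof:** The market clears by construction. Fix all reports but buyer $i$'s, and let $L(\lambda)$ be the number of sellers with score at most $\lambda$. With score $\lambda$, he trades exactly when his position in line is at most $L(\lambda)$.

By Lemma 1(c), the buyers ahead of him are the $A(\lambda)$ highest others, together with those of smaller index who report at least $p(\lambda)$. Both sets shrink as $\lambda$ rises, while $L(\lambda)$ grows. His score is nondecreasing in his report, so the reports with which he trades form an upper interval. That interval does not depend on his own report, and he pays its lower endpoint. Truth-telling is therefore optimal and yields nonnegative utility. The argument for sellers is symmetric. ∎

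For $K\ge1$, call $(F,H)$ **$K$-nondegenerate** if the following hold.

- The laws of $\psi_i$ and $\gamma_j$ each consist of at most $K$ atoms and a part with density at most $K$. Distinct points that are atoms of either law are at least $1/K$ apart.
- On each side there are at most $K$ ironed intervals, and $\bar r(u)-r(u)\ge\operatorname{dist}(u,\mathcal E)^2/K$ for all $u$.

Remark 1 gives sufficient conditions. Our main result is the following.

**Theorem 2** *For distributions $F,H$ on $[0,1]$, the regret of the pooled mechanism is*

(i) *at most $C(1+\sqrt{\mathrm{OPT}})\le2C\sqrt{\min(M,N)}$, for all $F,H,M,N$;*

(ii) *$o(\sqrt n)$ as $n\to\infty$, for each fixed $(F,H)$;*

(iii) *at most $C_Kn^{1/3}$ if $(F,H)$ is $K$-nondegenerate, where $C_K$ depends only on $K$;*

(iv) *bounded uniformly in $M$ and $N$, for each fixed $(F,H)$ with finite supports.*

**Proof:** We first reduce regret to the losses in Lemma 3, and then bound those losses in four ways. Put $G=\Pi+\Gamma$ and $G^*=\Pi^*+\Gamma^*$. Both are convex and have a global minimizer in $[0,1]$. Let
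$$\mathcal L=\{\lambda\in[0,1]:G(\lambda)\le\min G+2\}.$$
The *virtual surplus* of an allocation is the sum of $\psi_i$ over trading buyers minus the sum of $\gamma_j$ over trading sellers. Its maximum over market-clearing allocations is $W^*=\min G^*$, by linear programming duality. Let $\hat W$ be its value under the pooled mechanism.

*Step 1: profit and virtual surplus.* Let $\mathcal U$ be an upper interval with $T=\inf\mathcal U\in[0,1]$, and let $\theta=\Pr(v_i\in\mathcal U)$. Then $T\le V(\theta)$, and the quantiles with values in $\mathcal U$ form an initial interval of length $\theta$. Selling to these values at price $T$ earns
$$\theta T=\mathbb E\big[\psi_i\mathbf 1\{v_i\in\mathcal U\}\big]-\sigma(\theta,T)/M.\tag{8}$$

In any Bayesian incentive compatible mechanism, a buyer's interim allocation is a mixture of indicators of upper intervals. By the envelope formula and individual rationality, his expected payment is at most the same mixture of the numbers $\theta T$. The same holds for sellers after reflection. Since $\sigma\ge0$, market clearing gives
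$$\mathrm{OPT}\le\mathbb EW^*\le\min(M,N).$$

For the pooled mechanism, condition on the other traders and apply (8) to buyer $i$'s winning interval. Let $(\theta_i,T_i)$ denote its parameters. Expected profit then equals $\mathbb E\hat W$, less $\frac1M\sum_i\mathbb E\sigma(\theta_i,T_i)$, less the corresponding term for sellers.

*Step 2: each $(\theta_i,T_i)$ is a good offer at a level in $\mathcal L$.* Let $\Lambda_i$ be the infimum of the scores with which buyer $i$ trades. Negative scores lose and reports above $1$ win, so $0\le\Lambda_i\le T_i\le1$.

If $\lambda$ is a winning score, every report of at least $p(\lambda)$ lies in the winning interval, so $B(p(\lambda))\le D(\theta_i)+1$. The infimum of $p(\lambda)$ over winning scores is $T_i$. Passing to the limit in Lemma 1(a) gives
$$(T_i-\Lambda_i)(D(\theta_i)+1)\ge\Pi_0(\Lambda_i).$$
On $[0,1]$ we have $\Pi_0\le\Pi\le\Pi_0+1$. Hence $(\theta_i,T_i)$ is a good offer at $\Lambda_i$.

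Let $G_0=\Pi_0+\Gamma$, whose right derivative is $L-A$. At a score $\lambda>\Lambda_i$ the buyer wins, so $A(\lambda)<L(\lambda)$. Thus $G_0$ increases to the right of $\Lambda_i$. At a score $\lambda<\Lambda_i$ he loses, so $k=B(p(\lambda))-1\ge L(\lambda)$. For $\lambda'<\lambda$, Lemma 1(a) and the convexity of $\Gamma$ give
$$G_0(\lambda')\ge(p(\lambda)-\lambda')k+\Gamma(\lambda)-(\lambda-\lambda')L(\lambda)\ge G_0(\lambda)-(p(\lambda)-\lambda).$$
Let $\lambda\uparrow\Lambda_i$ and use $p(\lambda)\le1$. We obtain $G_0(\Lambda_i)\le\min G_0+1$, and so $\Lambda_i\in\mathcal L$.

*Step 3: the loss of virtual surplus.* Let $\Lambda\in[0,1]$ minimize $G$. The first-order conditions say that every buyer with score above $\Lambda$ trades and no buyer with score below $\Lambda$ does. The reverse holds for sellers. Let $x_i$ and $x'_j$ indicate who trades. For any real $z$, market clearing gives
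$$W^*-\hat W\le\Big[\Pi^*(z)-\sum_ix_i(\psi_i-z)\Big]+\Big[\Gamma^*(z)-\sum_jx'_j(z-\gamma_j)\Big].$$

Condition on the sorted quantiles of both sides, and allow $z$ to depend on them. The indices are then uniformly random, so all buyers with score $\Lambda$ trade with the same probability. The conditional mean of the first bracket is therefore a convex combination of two values of $\ell(u;z)$. They come from the good offers given by the smallest and largest maximizers in (1) at $\Lambda$.

Let $\bar\ell$ be the larger of these two values, and let $\bar\sigma$ be the supremum of $\sigma$ over good offers at levels in $\mathcal L$. Marking the sellers' terms by $S$, we have shown that
$$\text{regret}\le\mathbb EW^*-\text{expected profit}\le\mathbb E\big[\bar\sigma+\bar\ell+\bar\sigma_S+\bar\ell_S\big].\tag{9}$$
From here on, $X$, $\Xi$, $\zeta(\lambda)$ and $y(\lambda)$ denote the sums of these quantities over the two sides.

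*Step 4: proof of (i).* Take $\beta\ge2$. Lemmas 2(b) and 3(a) give
$$|G-G^*|\le\zeta\le\Xi+G^*/\beta\qquad\text{on }[0,1].$$
Hence $\min G\le\Xi+\frac32W^*$. For $\lambda\in\mathcal L$ it follows that
$$G^*(\lambda)\le4\Xi+3W^*+4,\qquad\zeta(\lambda)\le3\Xi+2+3W^*/\beta.$$
Use (9) with $z=\Lambda$, apply Lemma 3(a), and choose $\beta=2+\sqrt{\mathbb EW^*}$. This gives
$$\mathbb EW^*-\text{expected profit}\le C\big(1+\sqrt{\mathbb EW^*}\big).$$
Expected profit is at most OPT, so $\sqrt{\mathbb EW^*}\le\sqrt{\mathrm{OPT}}+C$. Part (i) follows.

*Step 5: proof of (ii) and (iv).* Let $m(\delta)$ be the largest of the two sides' values of $\rho(\delta)$ and the number
$$\sup_{\lambda\in[0,1]}\ \min_{|z-\lambda|\le4\delta}\Big[\Pr(|\psi_i-\lambda|\le4\delta,\ \psi_i\ne z)+\Pr(|\gamma_j-\lambda|\le4\delta,\ \gamma_j\ne z)\Big].\tag{10}$$
In (9), choose the minimizing $z$ at $\lambda=\Lambda$. Lemma 3(b) gives, for every $0<\delta\le1/2$,
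$$\text{regret}\le C\Big(n\delta\,m(\delta)+\mathbb E\sup_{\lambda\in\mathcal L}y(\lambda)\Big).\tag{11}$$

We claim that $m(\delta)\to0$ as $\delta\to0$. The gap $\bar r-r$ is lower semicontinuous and positive off $\mathcal E$. It therefore has a positive minimum on each nonempty set $\{\operatorname{dist}(\cdot,\mathcal E)\ge\eta\}$ with $\eta>0$, and so $\rho(\delta)\to0$. For (10), suppose $\delta_k\to0$ and $\lambda_k\to\lambda$, and take $z=\lambda$ whenever this is allowed. The events in (10) then concern shrinking punctured neighborhoods of $\lambda$, whose probabilities tend to zero. Compactness proves the claim.

Fix $t\ge1$ and put $\delta=t/\sqrt n$. On either side, $\lceil t^2\rceil$ intervals of the length in Lemma 2(a) cover $[0,1]$. Thus (11) gives
$$\text{regret}/\sqrt n\le C\big(t\,m(t/\sqrt n)+t^{-1/2}\big).$$
Let $n\to\infty$ and then $t\to\infty$. This proves (ii).

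With finite supports, $r$ and $\bar r$ have finitely many affine pieces. So $\psi$ and $\alpha$ take finitely many values and $\partial$ is finite. If the gap tends to zero at an end of a piece, that end lies in $\mathcal E$ by lower semicontinuity. Hence the gap is at least a positive constant times $\operatorname{dist}(\cdot,\mathcal E)$. It follows that $m(\delta)=0$ for some fixed $\delta>0$. The supremum in (11) involves $Y$ at finitely many fixed points, so Lemma 2(a) proves (iv).

*Step 6: proof of (iii).* By (i) we may assume $n\ge8$. Take $\delta=n^{-1/3}$. Nondegeneracy gives $m(\delta)\le28K\delta$, so the first term in (11) is at most $C_Kn^{1/3}$. To bound the second, we locate $\mathcal L$.

Consider the nonincreasing excess demand function
$$\Delta(s)=M\Pr(\psi_i>s)-N\Pr(\gamma_j<s).$$
A one-sided derivative of $-G$ is a maximizing quantity for the buyers minus one for the sellers. Fix $\lambda\in[0,1]$. By the last display of Lemma 3(b), both one-sided derivatives of $-G$ at $\lambda$ lie between
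$$\Delta(\lambda+4\delta)-\xi_\lambda\qquad\text{and}\qquad\Delta(\lambda-4\delta)+\xi_\lambda.$$
Here $\xi_\lambda$ is $y(\lambda)/\delta$ plus the absolute deviations of four binomial counts from their means. Lemma 2(a) gives
$$\|\xi_\lambda\|_4\le C_K(\delta^{-2}+\sqrt n)\le C_K\delta^{-2}.$$

For $x\ge1$, let $a_x$ be the supremum of the $s\in[0,1]$ with $\Delta(s)\ge x\delta^{-2}$, or $0$ if there are none. Let $b_x$ be the infimum of those with $\Delta(s)\le-x\delta^{-2}$, or $1$ if there are none. Put
$$I_x=[a_x-6\delta,\ b_x+6\delta]\cap[0,1].$$
Suppose $\mathcal L$ contains a point above $I_x$. At the nonrandom level $\lambda=b_x+5\delta$, convexity gives
$$x\delta^{-2}-\xi_\lambda\le G'(\lambda+)\le2/\delta.$$
Points below $I_x$ are treated in the same way. By Markov's inequality,
$$\Pr(\mathcal L\not\subset I_x)\le C_Kx^{-4}.\tag{12}$$

On $(a_x,b_x)$, each term of $\Delta$ varies by at most $2x\delta^{-2}$. On each of the closed intervals $[a_x-10\delta,a_x]$ and $[b_x,b_x+10\delta]$, the function $\alpha$ has at most $K$ jumps and otherwise varies by at most $10K\delta$. Since $M\delta\le\delta^{-2}$, the points $\alpha(\lambda\pm4\delta)$ with $\lambda\in I_x$, together with $\partial$, are covered by $C_Kx$ intervals of length $1/(M\delta^2)$. The same holds for sellers, with $N$ in place of $M$. Lemma 2(a) yields
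$$\Big\|\sup_{I_x}y\Big\|_4\le C_Kx^{1/4}/\delta.$$

Decompose according to the first $j\ge0$ with $\mathcal L\subset I_{2^j}$. Hölder's inequality and (12) give
$$\mathbb E\sup_{\mathcal L}y\le\frac{C_K}{\delta}\sum_{j\ge0}2^{j/4}\,2^{-3j}\le C_Kn^{1/3}.$$
This proves (iii). ∎

**Remark 1** Two familiar classes are nondegenerate. Write $f$ and $h$ for the densities.

First, suppose both densities are positive and at most $\bar f$, and the hazard rates are monotone: $f/(1-F)$ is nondecreasing and $h/H$ is nonincreasing. Then $r'$ falls at rate at least $1/\bar f$. The only possible ironed interval lies beyond the maximum of $r$, and the only possible atoms are $\psi=0$ and $\gamma=1$. The pair is $2\bar f$-nondegenerate.

Second, suppose that on each side $r$ is twice continuously differentiable and $r''<0$ on $\mathcal E$. Then, for some $\eta>0$, $r''\le-\eta$ within distance $\eta$ of $\mathcal E$. An ironed interval with both ends in $\mathcal E$ must be longer than $\eta$, since otherwise $r$ would lie above its chord. So there are finitely many ironed intervals. The gap grows at least quadratically near $\mathcal E$ and is bounded below elsewhere, while $\psi'\le-\eta$ in the interior of $\mathcal E$. The pair is thus $K$-nondegenerate for some $K$, although virtual values need not be monotone.

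**Remark 2** Parts (ii) and (iv) cannot be obtained by halving the market. Let $M=N=\tau$ be even, and let every value and cost be $0$ or $1$ with equal probability. Prices of $1$ and $0$ extract all the gains from trade. So OPT is the expected minimum of two independent binomial $(\tau,1/2)$ variables. By the central limit theorem this is $\tau/2-(\kappa+o(1))\sqrt\tau$ for a constant $\kappa>0$. If trade is confined to two fixed markets, each with $\tau/2$ traders per side, the expected gains from trade are at most $\tau/2-(\sqrt2\,\kappa+o(1))\sqrt\tau$. Regret is then of order at least $\sqrt\tau$, whereas that of the pooled mechanism is bounded.

We now show that the first three rates cannot be improved. Call a mechanism *admissible* for a class of pairs if it is Bayesian incentive compatible and interim individually rational under each pair in the class. It may be randomized, and it may depend on the class and on $M$ and $N$. Every dominant-strategy, ex post individually rational mechanism is admissible. A pair is *regular* if $\varphi(v)=v-(1-F(v))/f(v)$ and $\chi(c)=c+H(c)/h(c)$ are nondecreasing.

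**Theorem 3**

(i) *There is an absolute constant $\kappa>0$ such that, for all integers $1\le k\le\min(M,N)$, every mechanism admissible for the pairs with $\mathrm{OPT}\le k$ has regret at least $\kappa\sqrt k$ at one of them.*

*Now fix positive integers $M_0,N_0$, and let $M=\tau M_0$ and $N=\tau N_0$. Below, $\kappa>0$ depends only on $M_0$ and $N_0$.*

(ii) *Take any sequence of mechanisms admissible for the regular pairs with positive $C^\infty$ densities. Its worst-case regret over this class is at least $\kappa\sqrt\tau$ for large $\tau$. For every sequence $\eta_\tau\to0$, some fixed pair in the class has regret above $\eta_\tau\sqrt\tau$ for infinitely many $\tau$.*

(iii) *For large $\tau$, every mechanism admissible for the pairs with monotone hazard rates and positive densities at most $2$ has regret at least $\kappa\tau^{1/3}$ at one of them.*

**Proof:** We use Le Cam's two-point method [21]. Consider two pairs $(F_+,H)$ and $(F_-,H)$. Suppose regret under each is at least the expectation of a nonnegative loss that depends on the profile and the allocation. Suppose also that on an event $\mathcal A$ the two losses sum to at least $w$ for every allocation. Then
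$$\text{regret}_++\text{regret}_-\ge w\,\big(\Pr\nolimits_-(\mathcal A)-\mathrm{TV}\big),\tag{13}$$
where TV is the total variation distance between the laws of the profile. If the chi-squared divergence between $F_+$ and $F_-$ is at most $x/M$, then $\mathrm{TV}\le\sqrt{\exp(x)-1}$.

For (i), let all costs be zero and put $q=k/(2M)$. For $\varepsilon\le1/2$, let a value under $F_\pm$ be $1$ with probability $q(1\pm\varepsilon)/2$, be $1/2$ with probability $q(1\mp\varepsilon)/2$, and be $0$ otherwise. Then $\mathrm{OPT}\le k$. Define
$$\varphi_\pm(1)=1,\qquad\varphi_\pm(1/2)=\mp\varepsilon/(1\mp\varepsilon),\qquad\varphi_\pm(0)=0.$$
For every upper interval $\mathcal U\subset[0,1]$ we have $\theta T\le\mathbb E[\varphi_\pm(v)\mathbf 1\{v\in\mathcal U\}]$, with equality for $\{1\}$ and $[1/2,1]$. As in Step 1, expected profit is at most the expected sum of $\varphi_\pm$ over the buyers served. The maximal sum is attained by serving buyers with positive $\varphi_\pm$ in order of value, at threshold prices of $1$ or $1/2$. So we may take the loss to be the shortfall from the maximal sum.

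Let $\mathcal A$ be the event that between $k/4$ and $k$ buyers have positive values, and that at least half of them have value $1/2$. Supply does not bind on $\mathcal A$. Serving a buyer of value $1/2$ loses at least $\varepsilon$ under $F_+$, and refusing him loses at least $2\varepsilon/3$ under $F_-$. Thus we may take $w=\varepsilon k/12$.

The number of positive values is binomial with mean $k/2$. For $k\ge16$, Chebyshev's inequality puts it in $[k/4,k]$ with probability at least $1/2$. For $k<16$, it equals $k$ with probability at least $4^{-k}$. Given this number, at least half of these values equal $1/2$ with probability at least $1/2$ under $F_-$. Hence $\Pr_-(\mathcal A)$ is bounded below by an absolute constant. The divergence is at most $Cq\varepsilon^2$. Taking $\varepsilon$ to be a small multiple of $k^{-1/2}$ in (13) proves (i).

For the remaining parts we use the characterization in [18, 9], stated as Theorem 2 in [2]. For a regular pair with positive smooth densities, expected profit is at most expected virtual surplus computed with $\varphi$ and $\chi$, and OPT is the expectation of the maximal such surplus. We take the loss to be the shortfall from that maximum. Suppose that $j$ ranks $k$ satisfy
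$$\varphi_+(v_{(k)})-\chi(c_{(k)})\ge\eta\qquad\text{and}\qquad\varphi_-(v_{(k)})-\chi(c_{(k)})\le-\eta.\tag{14}$$
An allocation with $Q$ trades loses at least $\eta$ under $F_+$ for each such $k>Q$, and at least $\eta$ under $F_-$ for each such $k\le Q$. So we may take $w=j\eta$.

We perturb the uniform pair, for which $\varphi(v)=2v-1$ and $\chi(c)=2c$. Put
$$q=\frac{M_0N_0}{2(M_0+N_0)},\qquad v_0=1-\frac q{M_0},\qquad c_0=\frac q{N_0},\qquad\lambda_0=2v_0-1=2c_0.$$
Let $\varphi$ be smooth, nondecreasing, and equal to $2v-1$ outside a small interval around $v_0$. It is the virtual value of the distribution defined by
$$1-F(v)=\exp\Big(-\int_0^v\frac{dt}{t-\varphi(t)}\Big),$$
which has a positive smooth density on $[0,1]$. Suppose two such functions differ by $O(\varepsilon)$ on an interval of length $d$ and agree elsewhere. Their log density ratio is $O(\varepsilon)$ on that interval and $O(\varepsilon d)$ off it. Their distribution functions therefore differ by $O(\varepsilon d)$, and their divergence is $O(\varepsilon^2d)$.

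For (iii), let $H$ be uniform. Choose a smooth $g:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-3,3]$, and has $|g'|\le1$. Set
$$\varphi_\pm(v)=2v-1\pm\varepsilon\,g\big((v-v_0)/\varepsilon\big),$$
with $\varepsilon$ a small multiple of $\tau^{-1/3}$. Since $\varphi_\pm'\ge1$, hazard rates are monotone, and the densities are at most $2$ for large $\tau$. The divergence is $O(\varepsilon^3)$, so we can arrange $\mathrm{TV}\le1/4$.

By the DKW inequality, with probability tending to one, every rank with $|k-\tau q|\le\tau\varepsilon/16$ has $|v_{(k)}-v_0|\le\varepsilon/8$ and $|c_{(k)}-c_0|\le\varepsilon/8$. These ranks satisfy (14) with $\eta=\varepsilon/2$. So (13) gives regret of order $\tau\varepsilon^2$, which is of order $\tau^{1/3}$.

For (ii), fix a small $d>0$. By the reflected construction, choose $H$ so that $\chi$ is smooth and nondecreasing, equals $\lambda_0$ on $[c_0-d,c_0+d]$, and equals $2c$ outside $[c_0-2d,c_0+2d]$. Let $\mathcal V$ be the convex set of smooth nondecreasing $\varphi$ equal to $2v-1$ outside $[v_0-2d,v_0+2d]$. Let $I_0$ be the interval centered at $v_0$ with half-width $\frac d2\min(1,N_0/M_0)$.

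All these distribution functions are within $O(d^2)$ of the uniform one. For small $d$, the DKW inequality therefore shows the following, with probability tending to one uniformly over $\mathcal V$: every rank with $v_{(k)}\in I_0$ has $\chi(c_{(k)})=\lambda_0$.

Let $\mathcal V_0$ consist of the $\varphi\in\mathcal V$ that equal $\lambda_0$ on some interval $I\subset I_0$ of positive length. Fix such $\varphi$ and $I$. Choose $g_+\in\mathcal V$ equal to $\lambda_0$ on the first quarter of $I$ and larger to the right of that quarter. Choose $g_-\in\mathcal V$ equal to $\lambda_0$ on the last quarter and smaller to the left of it. Then
$$\varphi_\pm=(1-\varepsilon)\varphi+\varepsilon g_\pm\in\mathcal V_0.$$
Take $\varepsilon$ to be a small multiple of $\tau^{-1/2}$, so that $\mathrm{TV}\le1/4$. With probability tending to one, a positive fraction of the buyers have values in the middle third of $I$, and their ranks satisfy (14) with $\eta$ proportional to $\varepsilon$. By (13), for all large $\tau$ one of $\varphi_\pm$ has regret at least $\kappa_\varphi\sqrt\tau$, where $\kappa_\varphi>0$. Any one choice of $\varphi$ gives the worst-case claim.

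Finally, let $\mathcal X\subset\mathcal V$ be the closure of $\mathcal V_0$ in $C^\infty[0,1]$, a complete metric space. For fixed $\tau$, regret is continuous on $\mathcal X$, because convergence of $\varphi$ makes the density ratio converge uniformly to one. Hence, for each $j$, the set of $\varphi\in\mathcal X$ whose regret exceeds $\eta_\tau\sqrt\tau$ for some $\tau\ge j$ is open. It is dense, because $\varphi_\pm\to\varphi$ as $\tau\to\infty$ and eventually $\eta_\tau<\kappa_\varphi$. By Baire's theorem some $\varphi$ lies in all these sets. ∎

## 4 Conclusion

A broker can learn demand and supply from the very traders he serves, without setting any of them aside. Doing so attains the optimal rate of convergence in the worst case, for each fixed pair of distributions, and over nondegenerate pairs. The mechanism need not be told which case applies. Some questions remain.

First, our guarantees concern expected profit. The pooled mechanism can run a deficit in a thin market: with one buyer and one seller it is the Vickrey–Clarke–Groves mechanism. We also do not claim the privacy or group incentive properties of the clock auction in [15]. It would be useful to know whether all three rates survive these further requirements.

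Second, the cube-root rate is optimal over a class with no uniform bound on the derivatives of the densities. Such bounds may allow faster rates, and we have not studied them. Nor do we claim that bounded regret is the best possible for finite supports.

Finally, we have assumed bounded, independent private values. The extension to interdependent values proposed in [2] is not addressed here.
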